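# A SHORT PROOF OF THE MINIMAX THEOREM FOR POINTWISE ESTIMATION OF THE WIGNER FUNCTION FROM NOISY HOMODYNE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a Wigner function at a point, under quadratic loss, from $n$ homodyne measurements with known efficiency $0<\eta<1$. The Fourier transform of the function lies in an $\mathbb L_2$ ball with weight $\exp(2\beta\|w\|^r)$, where $0<r\le2$. Butucea, Guţă and Artiles determined the asymptotic minimax risk, with its exact constant for $r<2$ and up to a logarithmic factor for $r=2$.

We give a short proof of their theorem. The two hypotheses in the lower bound are mixtures of a wide Gaussian state and Schrödinger cat states built from it. They are positive by construction, and their likelihoods are compared by conditioning a Gaussian vector. For $r=2$ the same argument removes the logarithmic factor, and so gives the minimax rate up to constants.

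## 1. Introduction

The Wigner function [15] represents the state of a mode of light by a function on the plane. It may take negative values, but its one-dimensional marginals are probability densities. Quantum homodyne tomography [12, 14] samples from these marginals, and an inefficient detector adds Gaussian noise to each sample. To recover the function one must therefore invert both a Radon transform and a convolution.

Butucea, Guţă and Artiles [1] studied this problem over classes $\mathcal A(\beta,r,L)$ of very smooth Wigner functions. Their main theorem states that a kernel estimator is asymptotically minimax for the pointwise risk, including the constant, when $0<r<2$. When $r=2$ it places the minimax risk between constant multiples of $(n\log n)^{-\beta/(\beta+\gamma)}$ and $n^{-\beta/(\beta+\gamma)}$, where $\gamma=(1-\eta)/(4\eta)$.

The difficult part is the lower bound, because the hypotheses must come from positive operators. In [1] positivity is checked entry by entry in the photon number basis. A heavy-tailed state is built from Mehler's formula, and the asymptotics of its eigenvalues and of its marginals are worked out. The eigenvalues of the perturbation are then shown to decay faster, using the Laguerre differential equation, integration by parts and a uniform bound on Laguerre polynomials. Finally, the $\chi^2$ distance is estimated separately in the centre and in the tails.

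Related constructions appear in [6] for ideal detectors and in [10] for the purity of a state. For $r=2$, Lounici, Meziani and Peyré [9] give lower bounds for the $\mathbb L_2$ risk and, up to a logarithmic factor, for the sup-norm risk. We know of no other proof of the pointwise theorem, and of no earlier removal of its logarithmic gap.

Our proof uses no basis, no special functions and no estimates on the tails of the marginals. It rests on two observations.

- If $G$ is a Wigner function, then $G(z)\cos\langle v,z\rangle$ is the interference term in a superposition of two translates of $G$. This term can be added to $G$ with either sign, provided the two translates are added as well. The translates are common to both hypotheses and cancel in their difference.
- If $G$ is Gaussian, the relative effect of this perturbation on the density of the data is a Gaussian conditional expectation. It has an explicit bound that is uniform in the observation.

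Several ingredients are borrowed. The estimator and the upper bounds follow [1] and Butucea and Tsybakov [2]. So do the reduction to two hypotheses (see also [4]) and the frequency profile of the perturbation. Superpositions of displaced thermal states and their interference fringes are well known in physics [7, 11]. Coroi and Oh [3] use a hot thermal state carrying a single fringe pattern to prove lower bounds for learning characteristic functions. Our contribution is to show that mixtures of thermal cat states give the sharp lower bound by an elementary calculation.

Section 2 recalls what is needed from quantum optics. Section 3 defines the estimator and states the results. The upper bounds are completed in Section 4, and the lower bounds are proved in Section 5.

## 2. Physical background

### 2.1. States and Wigner functions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean product and norm on $\mathbb R^2$. We put $w^\perp=(-w_2,w_1)$ and $\widetilde F(w)=\int e^{i\langle w,z\rangle}F(z)\,dz$.

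A *state* is a positive operator $\rho$ of trace 1 on $\mathbb L_2(\mathbb R)$. Let $\mathbf Q$ be multiplication by $x$ and let $\mathbf P=-i\,d/dx$. The unitary operators $\mathbf U(w)=\exp(iw_1\mathbf Q+iw_2\mathbf P)$ satisfy $\mathbf U(w)^*=\mathbf U(-w)$ and the Weyl relation

$$
\mathbf U(u)\mathbf U(w)=e^{-i\langle u^\perp,w\rangle/2}\,\mathbf U(u+w). \tag{1}
$$

The Wigner transform $W_{\mathbf A}\in\mathbb L_2(\mathbb R^2)$ of a trace-class operator $\mathbf A$ is defined by

$$
\widetilde W_{\mathbf A}(w)=\operatorname{Tr}(\mathbf A\,\mathbf U(w)). \tag{2}
$$

A *Wigner function* is the Wigner transform of a state. The vacuum state has Wigner function $\pi^{-1}e^{-\|z\|^2}$, the density of $N(0,\frac12I_2)$. These textbook facts [5, 8] are all the quantum theory that we use.

Call a function *admissible* if it is the Wigner transform of a positive trace-class operator. By linearity, nonnegative combinations and mixtures of admissible functions are admissible. (The mixtures used below are over bounded, trace-norm continuous families of operators.) By (2) at $w=0$, an integrable admissible function with integral 1 is a Wigner function.

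### 2.2. Noisy observations

Let $e_\phi=(\cos\phi,\sin\phi)$. A phase $\Phi$ is drawn uniformly from $[0,\pi]$. Given $\Phi=\phi$, an ideal measurement in the state $\rho$ returns a variable $X$ with characteristic function $t\mapsto\widetilde W_\rho(te_\phi)$. A detector of efficiency $0<\eta<1$ returns instead

$$
Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;\xi,
$$

where $\xi$ is standard Gaussian and independent of $(X,\Phi)$. Since $\eta$ is known, we may work with

$$
S=Y/\sqrt\eta=X+\sqrt{2\gamma}\,\xi,\qquad \gamma=\frac{1-\eta}{4\eta}.
$$

Its conditional law is given by

$$
\mathbb E_\rho[e^{itS}\mid\Phi=\phi]=\widetilde W_\rho(te_\phi)\,e^{-\gamma t^2}. \tag{3}
$$

Let $g$ be the $N(0,2\gamma)$ density, and for integrable $F$ put

$$
p[F](s,\phi)=\int F(z)\,g(s-\langle z,e_\phi\rangle)\,dz. \tag{4}
$$

The Fourier transform of $p[F]$ in $s$ is $\widetilde F(te_\phi)e^{-\gamma t^2}$. Hence, if $W_\rho$ is integrable, $p[W_\rho]$ is the density of $(S,\Phi)$ with respect to $ds\,d\phi/\pi$. In particular, $p[F]\ge0$ for every integrable admissible $F$.

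## 3. Statistical procedure and results

The data are $n$ independent copies $(S_\ell,\Phi_\ell)$ of $(S,\Phi)$.

*The class.* For $\beta,L>0$ and $0<r\le2$, let $\mathcal A=\mathcal A(\beta,r,L)$ be the set of Wigner functions $W$ such that

$$
\|W\|_*^2:=\frac1{4\pi^2}\int|\widetilde W(w)|^2e^{2\beta\|w\|^r}dw\le L.
$$

The norm $\|\cdot\|_*$ is translation invariant. Members of $\mathcal A$ have integrable Fourier transforms, so their point values are given by Fourier inversion.

*The estimator.* As in [1], for a bandwidth $h>0$ set

$$
\widehat W^\eta_{h,n}(z)=\frac1n\sum_{\ell=1}^nK^\eta_h\big(\langle z,e_{\Phi_\ell}\rangle-S_\ell\big),
\qquad
K_h^\eta(u)=\frac1{4\pi}\int_{-1/h}^{1/h}e^{-iut}\,|t|\,e^{\gamma t^2}dt.
$$

### 3.1. Pointwise estimation

The bias is governed by the tail integral $J(T)=\int_{\|w\|>T}e^{-2\beta\|w\|^r}dw$. Polar coordinates and l'Hôpital's rule give

$$
\frac{L\,J(T)}{4\pi^2}\sim B(T):=\frac{L}{4\pi\beta r}\,T^{2-r}e^{-2\beta T^r}\qquad(T\to\infty), \tag{5}
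$$

where $\sim$ means that the ratio tends to 1.

**Proposition 1.** *For all $h>0$, $z\in\mathbb R^2$ and $W_\rho\in\mathcal A$,*

$$
\big|\mathbb E_\rho\widehat W^\eta_{h,n}(z)-W_\rho(z)\big|^2\le\frac{L\,J(1/h)}{4\pi^2},
\qquad
\operatorname{Var}_\rho\widehat W^\eta_{h,n}(z)\le\frac{e^{2\gamma/h^2}}{16\pi^2\gamma^2n}.
$$

**Theorem 1.** *Let $0<\eta<1$, $\beta,L>0$ and $0<r\le2$. Put $h_{\rm opt}=1/T_n$, where $T_n>0$ solves*

$$
2\beta T_n^r+2\gamma T_n^2=\log n. \tag{6}
$$

*Define*

$$
\varphi_n^2=\frac{L\,h_{\rm opt}^{r-2}}{4\pi\beta r}\exp\Big(-\frac{2\beta}{h_{\rm opt}^r}\Big)=B(T_n)\quad\text{if }r<2,
\qquad
\varphi_n^2=n^{-\beta/(\beta+\gamma)}\quad\text{if }r=2.
$$

*Then*

$$
\limsup_{n\to\infty}\ \sup_{z\in\mathbb R^2}\ \sup_{W_\rho\in\mathcal A}\ \varphi_n^{-2}\,\mathbb E_\rho\big|\widehat W^\eta_{h_{\rm opt},n}(z)-W_\rho(z)\big|^2\le C,
$$

*and for every $z\in\mathbb R^2$,*

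$$
\liminf_{n\to\infty}\ \inf_{\widehat W_n}\ \sup_{W_\rho\in\mathcal A}\ \varphi_n^{-2}\,\mathbb E_\rho\big|\widehat W_n(z)-W_\rho(z)\big|^2\ge c,
$$

*the infimum being over all estimators. If $r<2$, then $c=C=1$. If $r=2$, then $c$ and $C$ are positive finite constants depending only on $\beta$, $L$ and $\eta$.*

This is Theorem 1 of [1], except that for $r=2$ the lower bound there has $n\log n$ in place of $n$.

*Proof of the upper bound.* Apply Proposition 1. By (5), the squared bias is at most $(1+o(1))B(T_n)$. By (6), the variance is at most $(4\pi\gamma)^{-2}e^{-2\beta T_n^r}$, which is $o(B(T_n))$ if $r<2$. If $r=2$, both bounds are of order $e^{-2\beta T_n^2}=n^{-\beta/(\beta+\gamma)}$. $\square$

The lower bound is proved in Section 5.

### 3.2. Adaptive estimation

For completeness we include the adaptive result of [1], with the argument of [2]. It is not needed for Theorem 1.

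**Theorem 2.** *Let $\lambda_n=(\log n)/(2\gamma)$ and, for $n$ large, $h_{\rm ad}=(\lambda_n-\sqrt{\lambda_n})^{-1/2}$. For all $\beta,L>0$ and $0<r<1$, the upper bound of Theorem 1 holds with $C=1$ when $h_{\rm opt}$ is replaced by $h_{\rm ad}$.*

## 4. Proofs of upper bounds

*Proof of Proposition 1.* By (3) and polar coordinates,

$$
\begin{aligned}
\mathbb E_\rho\widehat W^\eta_{h,n}(z)
&=\frac1{4\pi^2}\int_0^\pi\!\!\int_{-1/h}^{1/h}e^{-it\langle z,e_\phi\rangle}\,\widetilde W_\rho(te_\phi)\,|t|\,dt\,d\phi\\
&=\frac1{4\pi^2}\int_{\|w\|\le1/h}e^{-i\langle z,w\rangle}\,\widetilde W_\rho(w)\,dw.
\end{aligned}
$$

The absolute bias is thus at most $(4\pi^2)^{-1}\int_{\|w\|>1/h}|\widetilde W_\rho|$, and the Cauchy–Schwarz inequality gives the first bound. The second follows from independence and

$$
|K_h^\eta|\le\frac1{2\pi}\int_0^{1/h}te^{\gamma t^2}dt\le\frac{e^{\gamma/h^2}}{4\pi\gamma}.\qquad\square
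$$

*Proof of Theorem 2.* By (6), $T_n^2\le\lambda_n$ and $T_n^2\sim\lambda_n\sim h_{\rm ad}^{-2}$. Since $r<1$, we have $h_{\rm ad}^{-r}=\lambda_n^{r/2}-o(1)\ge T_n^r-o(1)$. Hence $B(1/h_{\rm ad})\le(1+o(1))B(T_n)$. The variance is $O(e^{-2\gamma\sqrt{\lambda_n}})=o(e^{-2\beta\lambda_n^{r/2}})=o(B(T_n))$. $\square$

## 5. Proof of lower bounds

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^2$. Put $\kappa=1$ if $r<2$ and $\kappa=\mathbb E e^{8\beta\|\zeta\|}$ if $r=2$, and fix $0<a<1/\kappa$.

For every large $T$ we shall construct a number $\delta>0$ with $\delta^2\sim aB(T)$, and two integrable functions $W_\pm$. With $p_\pm=p[W_\pm]$, they will satisfy

$$
W_+,\,W_-\in\mathcal A, \tag{7}
$$

$$
W_+(0)-W_-(0)\sim2\delta\qquad(T\to\infty), \tag{8}
$$

$$
d^2:=\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\,\frac{ds\,d\phi}{\pi}\le8\pi^3e^{4\gamma^2}\,\delta^2e^{-2\gamma T^2}. \tag{9}
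$$

We first deduce the lower bound from these three properties. It is enough to treat $z=0$. Indeed, translating $W_\pm$ by $z$ preserves (7), by Lemma 1(i) below. It replaces $s$ by $s-\langle z,e_\phi\rangle$ in (4), which does not change $d$.

We use Le Cam's two-point argument (cf. [13], Chapter 2). Let $\theta_\pm=W_\pm(0)$, and let $\hat\theta$ be any estimator. The triangle and Cauchy–Schwarz inequalities give

$$
|\theta_+-\theta_-|\Big(1-\frac{d^2}2\Big)^n
\le\sum_\pm\int|\hat\theta-\theta_\pm|\sqrt{p_+^{\otimes n}p_-^{\otimes n}}
\le\sum_\pm\big(\mathbb E_\pm|\hat\theta-\theta_\pm|^2\big)^{1/2}.
$$

By (7) and (8), the minimax risk is therefore at least

$$
(1+o(1))\,a\,B(T)\,(1-d^2/2)^{2n}. \tag{10}
$$

Now choose

$$
T^2=T_n^2+\frac{2-r}{\gamma}\log T_n.
$$

Then $T\sim T_n$, and by concavity $0\le T^r-T_n^r\le\frac r2T_n^{r-2}(T^2-T_n^2)\to0$. Hence $B(T)\sim B(T_n)$. By (9) and (6),

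$$
nd^2=O\Big(n\,T_n^{2-r}e^{-2\beta T_n^r}\cdot e^{-2\gamma T_n^2}\,T_n^{-2(2-r)}\Big)=O(T_n^{r-2}).
$$

If $r<2$, the last factor in (10) tends to 1, and letting $a\uparrow1$ gives $c=1$. If $r=2$, that factor stays bounded away from zero and $B(T_n)=L\varphi_n^2/(8\pi\beta)$, which gives $c>0$.

It remains to construct $W_\pm$ and to prove (7)–(9).

### 5.1. Construction of the two hypotheses

The following familiar computation gives the Wigner function of a cat state (cf. [7, 11]).

**Lemma 1.** *Let $W$ be a Wigner function.*

(i) *Every translate of $W$ is a Wigner function.*

(ii) *For every $v\in\mathbb R^2$ and either sign, the following function of $z$ is admissible:*

$$
\tfrac12W(z-v^\perp/2)+\tfrac12W(z+v^\perp/2)\pm W(z)\cos\langle v,z\rangle.
$$

*Proof.* Let $W=W_\rho$. By (1),

$$
\mathbf U(-u)\mathbf U(w)\mathbf U(u)=e^{i\langle u^\perp,w\rangle}\mathbf U(w),
\qquad
\mathbf U(u)\mathbf U(w)\mathbf U(u)=\mathbf U(w+2u).
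$$

By (2) and cyclicity of the trace, the state $\mathbf U(u)\rho\,\mathbf U(-u)$ has Wigner function $W(z-u^\perp)$, which proves (i). Likewise, $\mathbf U(u)\rho\,\mathbf U(u)$ has Wigner transform $e^{2i\langle u,z\rangle}W(z)$. To obtain (ii), expand the positive operator $\frac12\mathbf C\rho\,\mathbf C^*$, where $\mathbf C=\mathbf U(v/2)\pm\mathbf U(-v/2)$. $\square$

For $T\ge1$, define two probability densities on $\mathbb R^2$:

$$
G(z)=\frac1{2\pi T^2}\,e^{-\|z\|^2/(2T^2)},
\qquad
\mu(v)=\frac1M\,e^{-2\beta\|v\|^r}\,\mathbf 1\{T\le\|v\|\le2T\}.
$$

Here $M=J(T)-J(2T)\sim J(T)$, by (5). The profile of $\mu$ is the one that makes the Cauchy–Schwarz bound on the bias asymptotically sharp. The density $G$ is the convolution of the vacuum Wigner function with $N(0,(T^2-\frac12)I_2)$, so it is a Wigner function by Lemma 1(i).

Put

$$
f(z)=\int\cos\langle v,z\rangle\,\mu(v)\,dv,
\qquad
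H(z)=\int G(z-v^\perp/2)\,\mu(v)\,dv,
\qquad
m=\int fG.
$$

Since $\mu$ is even, averaging Lemma 1(ii) over $v$ shows that $H+fG$ and $H-fG$ are admissible. Moreover $\int H=1$, and

$$
0\le m=\int e^{-T^2\|v\|^2/2}\mu(v)\,dv\le e^{-T^4/2}.
$$

The two hypotheses are

$$
W_\pm=(1-\varepsilon)G+\varepsilon H\pm\varepsilon(f-m)G,
\qquad
\varepsilon=2\pi T^2\delta,
\qquad
\delta^2=\frac{aLM}{4\pi^2}. \tag{11}
$$

By (5), $\delta^2\sim aB(T)$ and $\varepsilon\to0$. From now on, $T$ is so large that $\varepsilon\le1/4$ and $T^2\ge\max(1,8\beta,4\gamma)$.

The functions $W_\pm$ have integral 1, and

$$
W_\pm=(1-\varepsilon\mp\varepsilon m)\,G+\varepsilon\,(H\pm fG). \tag{12}
$$

Both terms are admissible, and the coefficient of $G$ lies in $[\frac12,1]$. Hence $W_\pm$ are Wigner functions. By the last sentence of Section 2.2, we also have

$$
p_\pm\ge p_0/2,\qquad\text{where } p_0:=p[G]. \tag{13}
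$$

### 5.2. Proofs of (7)–(9)

*Proof of (7).* Only the norm remains to be bounded. By dominated convergence,

$$
\|G\|_*^2=\frac1{4\pi^2}\int e^{-T^2\|w\|^2+2\beta\|w\|^r}dw\to0.
$$

Since $H$ is a mixture of translates of $G$, we have $\|H\|_*\le\|G\|_*$. So (12) gives $\|W_\pm\|_*\le\|\varepsilon fG\|_*+o(1)$.

The Fourier transform of $fG$ is $\mu*\widetilde G$, and $\widetilde G(w)=e^{-T^2\|w\|^2/2}$ is $2\pi T^{-2}$ times the density of $\zeta/T$. The Fourier transform of $\varepsilon fG$ is therefore $4\pi^2\delta\,\mathbb E\mu(w-\zeta/T)$. By Jensen's inequality,

$$
\begin{aligned}
\|\varepsilon fG\|_*^2
&\le4\pi^2\delta^2\,\mathbb E\int\mu(v)^2\,e^{2\beta\|v+\zeta/T\|^r}dv\\
&=aL\,\mathbb E\int e^{2\beta(\|v+\zeta/T\|^r-\|v\|^r)}\mu(v)\,dv.
\end{aligned}
$$

For $T\le\|v\|\le2T$, the concavity of $x\mapsto x^{r/2}$ gives

$$
\|v+\zeta/T\|^r-\|v\|^r
\le\frac r2\|v\|^{r-2}\Big(\frac{2\langle v,\zeta\rangle}T+\frac{\|\zeta\|^2}{T^2}\Big)
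\le T^{r-2}\Big(4\|\zeta\|+\frac{\|\zeta\|^2}{T^2}\Big).
$$

Consequently,

$$
\|\varepsilon fG\|_*^2\le aL\,\mathbb E\exp\Big\{2\beta T^{r-2}\Big(4\|\zeta\|+\frac{\|\zeta\|^2}{T^2}\Big)\Big\}\longrightarrow aL\kappa<L.
$$

The limit holds by dominated convergence, with the integrable majorant $\exp(8\beta\|\zeta\|+\|\zeta\|^2/4)$. Thus $\|W_\pm\|_*^2\le L$ for large $T$. $\square$

*Proof of (8).* Since $f(0)=1$ and $\varepsilon G(0)=\delta$, we have $W_+(0)-W_-(0)=2\delta(1-m)$, and $m\to0$. $\square$

*Proof of (9).* Because $G$ is a true probability density, $p_0$ has a classical description. Let $Z$ have density $G$ and be independent of $(\Phi,\xi)$, and put $S=\langle Z,e_\Phi\rangle+\sqrt{2\gamma}\,\xi$. By (4), the pair $(S,\Phi)$ has density $p_0$. By (11) and Bayes' formula,

$$
p_+-p_-=2\varepsilon\,(R-m)\,p_0,
\qquad
R(s,\phi):=\mathbb E[f(Z)\mid S=s,\Phi=\phi].
$$

By (13), $(\sqrt{p_+}+\sqrt{p_-})^2\ge2p_0$. Since $\mathbb ER(S,\Phi)=m$, it follows that

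$$
d^2\le\int\frac{(p_+-p_-)^2}{2p_0}\,\frac{ds\,d\phi}\pi
=2\varepsilon^2\operatorname{Var}R(S,\Phi)\le2\varepsilon^2\sup R^2. \tag{14}
$$

Given $S=s$ and $\Phi=\phi$, the components of $Z$ along $e_\phi$ and $e_\phi^\perp$ are independent Gaussians. Their variances are, respectively,

$$
\sigma^2=\frac{2\gamma T^2}{T^2+2\gamma}\qquad\text{and}\qquad T^2.
$$

Note that $\sigma^2\le2\gamma\le T^2/2$ and $\sigma^2T^2/2\ge\gamma T^2-2\gamma^2$. Let $v$ satisfy $\|v\|\ge T$ and make an angle $\alpha$ with $e_\phi$. Taking the modulus of the conditional characteristic function of $Z$ at $v$, we get

$$
\begin{aligned}
\big|\mathbb E[\cos\langle v,Z\rangle\mid S=s,\Phi=\phi]\big|
&\le\exp\Big\{-\frac{\|v\|^2}2\big(\sigma^2+(T^2-\sigma^2)\sin^2\alpha\big)\Big\}\\
&\le e^{2\gamma^2-\gamma T^2}\,e^{-T^4\sin^2\alpha/4}.
\end{aligned}
$$

Under $\mu$ the angle $\alpha$ is uniform. Since $\sin\alpha\ge2\alpha/\pi$ on $[0,\pi/2]$, averaging over $v$ yields

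$$
|R(s,\phi)|\le e^{2\gamma^2-\gamma T^2}\,\frac2\pi\int_0^\infty e^{-T^4\alpha^2/\pi^2}d\alpha
=\frac{\sqrt\pi}{T^2}\,e^{2\gamma^2-\gamma T^2}.
$$

Substituting this bound and $\varepsilon=2\pi T^2\delta$ into (14) gives (9). This completes the proof of Theorem 1. $\square$

**Remark.** The factor $T^{-2}$ from the angular average exactly cancels the factor $T^2$ in $\varepsilon$. This is why no logarithm is lost when $r=2$. The argument does not identify the exact constant in that case.

## References

[1] Butucea, C., Guţă, M. and Artiles, L. (2007). Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.* **35** 465–494.

[2] Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

[3] Coroi, E. and Oh, C. (2025). Exponential advantage in continuous-variable quantum state learning. arXiv:2501.17633.

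[4] Efromovich, S. (1997). Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.* **92** 526–535.

[5] Folland, G. B. (1989). *Harmonic Analysis in Phase Space.* Princeton Univ. Press.

[6] Guţă, M. and Artiles, L. (2006). Minimax estimation of the Wigner function in quantum homodyne tomography with ideal detectors. arXiv:math/0611117.

[7] Jeong, H. and Ralph, T. C. (2006). Transfer of nonclassical properties from a microscopic superposition to macroscopic thermal states in the high temperature limit. *Phys. Rev. Lett.* **97** 100401.

[8] Leonhardt, U. (1997). *Measuring the Quantum State of Light.* Cambridge Univ. Press.

[9] Lounici, K., Meziani, K. and Peyré, G. (2018). Adaptive sup-norm estimation of the Wigner function in noisy quantum homodyne tomography. *Ann. Statist.* **46** 1318–1351.

[10] Méziani, K. (2006). Nonparametric estimation of the purity of a quantum state in quantum homodyne tomography with noisy data. arXiv:math/0611512.

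[11] Nicacio, F., Maia, R. N. P., Toscano, F. and Vallejos, R. O. (2010). Phase space structure of generalized Gaussian cat states. arXiv:1002.2248.

[12] Smithey, D. T., Beck, M., Raymer, M. G. and Faridani, A. (1993). Measurement of the Wigner distribution and the density matrix of a light mode using optical homodyne tomography: Application to squeezed states and the vacuum. *Phys. Rev. Lett.* **70** 1244–1247.

[13] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[14] Vogel, K. and Risken, H. (1989). Determination of quasiprobability distributions in terms of probability distributions for the rotated quadrature phase. *Phys. Rev. A* **40** 2847–2849.

[15] Wigner, E. (1932). On the quantum correction for thermodynamic equilibrium. *Phys. Rev.* **40** 749–759.
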